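# THE OPTIMAL ASYMPTOTIC EFFICIENCY OF ENCLOSURE METHODS USING FUNCTION VALUES AND EXACT RANGES OF THE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods, in exact arithmetic, for enclosing a simple zero of a real function. One evaluation supplies either a function value or the exact range of the derivative over an interval. We determine the supremum of the asymptotic efficiency over all such methods, with arbitrary memory and arbitrary adaptive choice of the evaluations. It is $1.618\ldots$ for $C^2$ functions, $(3+2\sqrt3)^{1/3}=1.8628\ldots$ for $C^3$ functions, and $2.2245\ldots$ for analytic functions. In particular, exact ranges allow the value $1.839\ldots$ of Alefeld, Potra and Völker to be exceeded without additional smoothness.

*AMS subject classification:* 65G20, 65H05, 65Y20.

*Key words:* Single equations, Interval-Newton-Method, efficiency index, lower bounds, Birkhoff interpolation.

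## 1 Introduction.

The Interval-Newton-Method (see [8]) improves an enclosure $[x]$ of a zero $x^*$ of $f$ by the step

$$[x]:=\Big(t-\frac{f(t)}{f'([x])}\Big)\cap[x],\qquad t\in[x].$$

In a validated computation $f(t)$ is itself evaluated in interval arithmetic. Alefeld, Potra and Völker [2] therefore count $f(t)$ and $f'([x])$ as one evaluation each, which gives the efficiency index $\sqrt2$. By keeping one enclosure of the derivative fixed and choosing $t$ by interpolation, they reach $1.618\ldots$ for $f\in C^2$ and $1.839\ldots$ for $f\in C^3$. They also test a renewal of the enclosure after every $k$ steps, but leave aside its effect on the index. For smoother functions, interpolation at more points gives indices approaching 2; see [9].

We ask what interval evaluations of $f'$ can contribute at best, that is, when they return the exact range. This happens whenever the variable occurs only once in the expression for $f'$ (see [8]), as can be arranged in six of the ten test examples of [2]. Alefeld [1] observed that sharper evaluations of $f'$ raise the order of the Interval-Newton-Method when $f''(x^*)=0$.

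Let $\lambda=4.94882\ldots$ be the largest root of $\lambda^3-6\lambda^2+5\lambda+1=0$. For deterministic methods using function values and exact ranges of $f'$, we prove that the supremum of the efficiency is

$$\frac{1+\sqrt5}2\ \text{ on } C^2,\qquad \gamma:=(3+2\sqrt3)^{1/3}\ \text{ on } C^3,\qquad \mu:=\sqrt\lambda\ \text{ on the analytic functions.}$$

Thus the secant variant of [2] cannot be improved on $C^2$. On $C^3$ the optimum is attained by computing one range after every two function values. For analytic functions it exceeds 2, and is approached by alternating the two kinds of evaluation. The three numbers also bound the efficiency that any method can guarantee for all interval extensions of $f'$, since the exact range is one of them.

The closest bounds known to us are the following. Brent, Winograd and Wolfe [4] showed that iterations with memory using $f,\dots,f^{(d)}$ at one new point per step have order at most $d+2$. Colbrook [5] proved the Kung–Traub conjecture. He also showed that iterations without memory using groups of $\ell_1,\ell_2,\dots$ simultaneous evaluations have order at most $\ell_1\prod_{j\ge2}(\ell_j+1)$. The range of a monotone derivative is a group of two values, for which this allows a factor 3. Sharp constants require us to use that both values are derivative values, and to control their interaction with all earlier data.

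From [4, 5] we take the idea of perturbing $f$ while preserving earlier answers. Placing derivative evaluations at quadrature nodes goes back to Jarratt [7] and Brent [3]. Lemma 3.3 is a Newton polygon construction in the spirit of Viro's patchworking [10], and our final estimates use invariant sets of vectors, as in the computation of joint spectral radii [6].

## 2 The new methods.

We are given an interval $[x_0]$ and an interval $\Delta$ with $0\notin\Delta$. The function $f$ has a zero $x^*$ in the interior of $[x_0]$, and $f'(x)\in\Delta$ on $[x_0]$. An *evaluation* returns either $f(t)$ for some $t\in[x_0]$, or the range

$$f'([y])=\{f'(x):x\in[y]\}$$

for some possibly degenerate interval $[y]\subseteq[x_0]$.

A *method* chooses each evaluation, and an enclosure of $x^*$ after it, by arbitrary deterministic rules from the data obtained so far. Let $d_n$ be the diameter of the enclosure after $n$ evaluations. The *efficiency* of the method on a class of functions is

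$$\inf_f\ \liminf_{n\to\infty}\big(\log^+(1/d_n)\big)^{1/n}.$$

Order $q$ with $p$ evaluations per step gives Ostrowski's index $q^{1/p}$.

We use two operations.

- $\mathrm{EVAL}(t)$ computes $f(t)$ and replaces the current enclosure $[x]$ by $(t-f(t)/\Delta)\cap[x]$. We stop if this is a point. By the Mean Value Theorem the new interval contains $x^*$ and has diameter $O(|t-x^*|)$. If $t=\operatorname{mid}[x]$, the diameter is at least halved.
- For a polynomial $Q$, $\operatorname{zero}(Q)$ is the real zero of $Q$ nearest to $\operatorname{mid}[x]$, projected onto $[x]$. If this is undefined, we take $\operatorname{mid}[x]$.

**ALGORITHM A.** Perform $\mathrm{EVAL}(\operatorname{mid}[x])$ three times. Let $t$ be the last point used and $m=\operatorname{mid}[x]$. Repeat the following cycle.

(A1) Put $\eta=f(t)^2$ and $[g-\kappa,g+\kappa]=f'([m-\eta,m+\eta]\cap[x_0])$. Put $c=\pm\kappa/\eta$, with the sign of the second divided difference of $f$ at the three most recent distinct points (plus if it vanishes). Put $\ell(x)=g+c(x-m)$.

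(A2) Put $t_1=\operatorname{zero}\big(f(t)+\int_t^x\ell\big)$ and perform $\mathrm{EVAL}(t_1)$.

(A3) Put $t_2=\operatorname{zero}\big(f(t_1)+\int_{t_1}^x\ell\big)$ and perform $\mathrm{EVAL}(t_2)$.

(A4) Put $m=\operatorname{zero}\big(f(t_2)+(x-t_2)(f[t_1,t_2]+\tfrac c2(x-t_1))\big)$ and $t=t_2$.

(A5) If the cycle has not halved the diameter, perform $\mathrm{EVAL}(\operatorname{mid}[x])$.

The second algorithm depends on an integer $N\ge2$ and works in blocks. In it, $p$ always denotes the polynomial of degree less than $5N$, with coefficient vector of least Euclidean norm, which matches the values $f(t_j)$, $f'(\underline y_j)$, $f'(\overline y_j)$ found so far in the block.

**ALGORITHM B.** Repeat the following block. Abandon a block if an instruction is undefined or leads outside $[x_0]$.

(B1) Perform $\mathrm{EVAL}(\operatorname{mid}[x])$. Let $m$ and $d$ be the new midpoint and diameter, and let $L=\log(1/d)$. Define

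$$\varepsilon_1=d^{1/2},\quad\eta_1=d^{3/4},\quad \Pi_i=\varepsilon_i\prod_{j<i}\varepsilon_j^2\eta_j,\quad \varepsilon_{i+1}=L\Pi_i\varepsilon_i^3,\quad \eta_{i+1}=L\Pi_{i+1}/\varepsilon_i .$$

(B2) Put $t_1=m+\varepsilon_1$ and $\underline y_1=m+\eta_1$. Evaluate $f'$ at these two points, and regard $f'$ as increasing or decreasing accordingly. Perform $\mathrm{EVAL}(t_1)$.

(B3) For $i=1,\dots,N$ do the following.

1. If $i>1$, put $\underline y_i=\operatorname{zero}(p)+\eta_i$.
2. Find a nonzero polynomial $\omega_i$ of degree at most $3i$ with a double zero at $\underline y_i$, zeros at $t_1,\dots,t_i$, and $\omega_i'(\underline y_j)=\omega_i'(\overline y_j)=0$ for $j<i$. Let $\overline y_i$ be a zero of $\omega_i'$ in $(\underline y_i,t_i)$.
3. Evaluate $f'([\underline y_i,\overline y_i])$. Take its endpoints as $f'(\underline y_i)$ and $f'(\overline y_i)$, in the order given by (B2).
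4. Put $t_{i+1}=\operatorname{zero}(p)+\varepsilon_{i+1}$ and perform $\mathrm{EVAL}(t_{i+1})$.

## 3 Properties of the new methods.

Both algorithms produce nested enclosures whose diameter is at least halved in every cycle or block. We may assume that they do not stop.

**THEOREM 3.1.** *If $f\in C^3$ and the ranges are exact, then Algorithm A satisfies $d_n\le\exp(-C\gamma^n)$ for some $C>0$ and all large $n$.*

**PROOF.** All points used tend to $x^*$. At the start of a late cycle put

$$\delta=\max\{|t-x^*|,\ |m-x^*|^{1/\sqrt3}\},\qquad\theta=\delta^{\sqrt3}.$$

Then $\eta=O(\theta)$, and Taylor's Theorem gives

$$g=f'(m)+O(\eta^2),\qquad \kappa=|f''(m)|\eta+O(\eta^2).$$

If $f''(x^*)\ne0$, the sign in (A1) is eventually correct. Otherwise $|c|=O(\theta)$. In both cases

$$c=f''(x^*)+O(\theta),\qquad f'(x)-\ell(x)=O(\theta^2+|x-x^*|^2).$$

Each quadratic $Q$ in (A2)–(A4) has bounded $Q''$, with $Q(x^*)\to0$ and $Q'(x^*)\to f'(x^*)$. Hence $|\operatorname{zero}(Q)-x^*|=O(|Q(x^*)|)$. With $e_i=|t_i-x^*|$ we obtain

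$$e_1=O(\delta^3),\qquad e_2=O(e_1\theta^2)=O(\delta^{3+2\sqrt3}).$$

In particular $t_1\neq t_2$. The error of the new $m$ is

$$O\big(e_1e_2\,|f[t_1,t_2,x^*]-c/2|\big)=O(e_1e_2\theta)=O(\delta^{\sqrt3(3+2\sqrt3)}).$$

So the next value of $\delta$ is $O(\delta^{\gamma^3})$.

After (A3) the diameter is $O(e_2)=o(e_1)$, and $e_1$ is at most the diameter at the start of the cycle. Hence (A5) is eventually skipped, and a cycle costs three evaluations. □

**REMARK 3.1.** The proof only needs the endpoints of the range up to $O(\eta^2)$. So any second-order enclosure of the range may be used in (A1).

The next two lemmas serve both for Algorithm B and for its optimality. Consider a sequence of configurations, each with the same number of nonzero *nodes* in $[-1,1]$. The sequence index is suppressed. An *$f$-node* $t$ imposes the condition $h(t)=0$, and an *$f'$-node* imposes $h'(t)=0$.

Passing to a subsequence, we assume that all quotients of nodes converge in $[-\infty,\infty]$. We call $t$ *finer* than $t'$, written $t\prec t'$, if $t/t'\to0$; then $t'$ is *coarser* than $t$. Nodes whose quotient has a finite nonzero limit belong to the same *level*. As the *radius* $r$ of a level we take one of its nodes, an $f$-node if there is one.

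Put $H(\tau)=h(r\tau)$. A level has *weight $w$ at $k$* if its conditions follow from the vanishing of certain divided differences of $H$ and $H'$ whose limits are linearly independent on $\operatorname{span}\{\tau^{k+1},\dots,\tau^{k+w}\}$. Confluent divided differences are allowed.

**LEMMA 3.2.** *Let a level contain $e$ $f$-nodes and $e'$ $f'$-nodes.*

a) *It has weight $e+2e'$ at every $k\ge0$.*

b) *If $e=0$, it has weight $e'$ at every $k\ge0$.*

c) *Let $e=1$ and $e'\ge1$. Let $\pi_0$ be the monic polynomial whose zeros are the limits of $t/r$ over the $f'$-nodes. If $\int_0^1\tau^q\pi_0\,d\tau=0$ for an integer $q\ge0$, the level has weight $2e'$ at every $k>q$.*

**PROOF.** For a), require a double zero at each $f'$-node and use Hermite interpolation at the limit nodes, which are nonzero. For b), apply Hermite interpolation to $H'$.

For c), use $H(1)$ and the $e'$ divided differences of $H'$. The latter are independent by b). The functions $\tau^q,\tau^k,\dots,\tau^{k+e'-1}$ form a Chebyshev system on $(0,1)$. Since $\pi_0$ has at most $e'$ sign changes, it is not orthogonal to all of them. So for some $0\le i<e'$ the polynomial $\int_0^\tau t^{k+i}\pi_0(t)\,dt$ is nonzero at $1$. It lies in the required span and is annihilated by the other limit functionals. □

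**LEMMA 3.3.** *Let $k\ge0$, and let levels with radii $r_1\prec\dots\prec r_m$ have weights $w_\ell$ at $k_\ell=k+w_1+\dots+w_{\ell-1}$. Let $r\prec r_1$. Let further conditions be given by divided differences of $h(r\tau)$ and its derivative, whose limits are independent on the polynomials of degree at most $k$ and annihilate one such polynomial $p$. Let $\Omega$ be polynomials with $\Omega(r_m\tau)/\Omega(0)\to1$ locally uniformly in $\mathbf C$.*

*Then there are polynomials $g$ of degree at most $K=k+\sum w_\ell$, with bounded coefficients, such that $h=\Omega g$ eventually satisfies all the conditions and, locally uniformly,*

$$h(r\tau)=\Omega(0)\,r^k\prod_\ell r_\ell^{w_\ell}\,\big(p(\tau)+o(1)\big).$$

*The divided difference conditions on $g$ are eventually linearly independent.*

**PROOF.** List $k$ copies of $r$, then $w_1$ copies of $r_1$, and so on. Let $c_i$ be the product of the last $K-i$ entries, and write $g=\sum_i\beta_ic_ix^i$. The numbers $c_ir_\ell^i$ have a common value for $k_\ell\le i\le k_\ell+w_\ell$ and are of smaller order for all other $i$. The same holds for $c_ir^i$ and $0\le i\le k$.

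Divide each condition by $\Omega(0)$ and by the corresponding common value. The matrix of the resulting system for $(\beta_i)$ converges to a block lower triangular matrix whose diagonal blocks have full row rank. So the limit has full row rank, and the coefficients of $p$ extend to a null vector of it. Because of the full rank, this vector is a limit of null vectors of the systems in the sequence. □

We also need the linear map

$$\mathsf R(a,U,S)=(S+3a,\ U+2S+3a,\ U+2S+4a).\tag{3.1}$$

It has the eigenvalue $\lambda$ with eigenvector

$$\mathbf v_1=(1,\ \lambda-3-1/\lambda,\ \lambda-3)=(1,\ 1.7467\ldots,\ 1.9488\ldots).$$

**THEOREM 3.4.** *On real analytic functions, with exact ranges, Algorithm B has efficiency at least $(\lambda^N/5)^{1/(2N+4)}$. This number tends to $\mu$ as $N\to\infty$.*

**PROOF.** Take $x^*=0$ and let $d\to0$. Up to powers of $L$, the numbers $\varepsilon_i,\eta_i,\Pi_i$ equal $d^{a_i},d^{U_i},d^{S_i}$, where

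$$(a_i,U_i,S_i)=\mathsf R^{i-1}(\tfrac12,\tfrac34,\tfrac12)\ge\tfrac14\lambda^{i-1}\mathbf v_1 .$$

We have $U_i<a_{i+1}$ and $2U_{i+1}-3a_{i+1}=2U_i-3a_i+S_i$. Since $\eta_1^2=\varepsilon_1^3$, it follows that $\varepsilon_{i+1}\prec\eta_i\prec\varepsilon_i$ and $\eta_i^2=O(\varepsilon_i^3)$.

We show, by induction in the order of computation, that

$$t_i/\varepsilon_i\to1,\qquad\underline y_i/\eta_i\to1,\qquad\overline y_i/\varepsilon_i\to\tfrac23 .\tag{3.2}$$

This is clear for $t_1$ and $\underline y_1$. The points in (3.2) lie just to the right of $0$, where $f'$ is constant or strictly monotone. Hence the ranges are read correctly.

*The point $\overline y_i$.* For $j<i$, the level $\{\underline y_j\}$ has weight 1. Since $\int_0^1\tau(\tau-\frac23)d\tau=0$, the level $\{t_j,\overline y_j\}$ has weight 2 at every $k>1$. Lemma 3.3 with $\Omega=1$ and $k=3$ shows that $\omega_i$ is unique up to a factor. It can be normalized to have bounded coefficients and

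$$\omega_i(\varepsilon_i\tau)=\Pi_i\varepsilon_i^2\big(\tau^2(\tau-1)+o(1)\big).\tag{3.3}$$

This gives (3.2) for $\overline y_i$. The double zero at $\underline y_i$ also gives $\omega_i(0)=O(\Pi_i\eta_i^2)=O(\Pi_i\varepsilon_i^3)$.

*An estimate for the homogeneous problem.* Let $h=\sum h_kx^k\ne0$ have bounded degree and coefficients, with $h(t_j)=h'(\underline y_j)=h'(\overline y_j)=0$ for $j<i$. Put $|h|_r=\max_k|h_k|r^k$. Pass to a subsequence along which $h(r\tau)/|h|_r$ converges for each of the radii $r=\varepsilon_j,\eta_j$.

Suppose that $r\prec r'$ and that the limit at $r$ has degree at least $k$. Comparing coefficients shows that $|h|_r=O((r/r')^k|h|_{r'})$ and that the limit at $r'$ is divisible by $\tau^k$. For $k\ge1$ this has two consequences.

- If $r'=\eta_j$, the limit has a critical point at $1$, so its degree is at least $k+1$.
- If $r'=\varepsilon_j$, the limit vanishes at $1$ and has a critical point at $\frac23$. Its degree is at least $k+1$, and at least $k+2$ unless $k=2$.

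We multiply these estimates along $\varepsilon_i\prec\eta_{i-1}\prec\dots\prec\varepsilon_1\prec1$. If the limit at $\varepsilon_i$ has degree at least $k$, the result is

$$|h|_{\varepsilon_i}=O(\Pi_i/\varepsilon_{i-1})\quad(k=1,\ i>1),\qquad |h|_{\varepsilon_i}=O(\Pi_i\varepsilon_i^{k-1})\quad(k\ge2).\tag{3.4}$$

*The points $\underline y_i$ and $t_{i+1}$.* Let $Q$ be the Hermite interpolant of $f$ at the nodes used so far, with the $\underline y_j$ and $\overline y_j$ doubled. Its coefficients are bounded, hence so are those of $p$ and of $h=Q-p$. Since $p'(\underline y_1)\in\Delta$, we have $\operatorname{zero}(p)=O(|p(0)|)$.

When $\underline y_i$ is computed, $h(t_i)=0$ and $Q(0)=O(\Pi_i)$. By (3.4) with $k=1$ we get $p(0)=O(\Pi_i/\varepsilon_{i-1})=o(\eta_i)$.

When $t_{i+1}$ is computed, $h'$ also vanishes at $\underline y_i$ and $\overline y_i$, so (3.4) holds with $k=3$. By (3.3) there is a bounded $\beta$ such that $h-\beta\omega_i$ has no cubic term. This polynomial satisfies the same conditions as $h$, so it is zero or obeys (3.4) with $k=4$. Since also $Q(0)=O(\Pi_i\varepsilon_i^3)$, we get $p(0)=O(\Pi_i\varepsilon_i^3)=o(\varepsilon_{i+1})$. This proves (3.2).

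A block uses $2N+4$ evaluations and ends with diameter $O(\varepsilon_{N+1})$. For small $d$ this is at most $d^{\lambda^N/5}$. □

## 4 Lower bounds for finite smoothness.

Fix an arbitrary method. Take $[x_0]=[0,1]$, $\Delta=[\frac12,\frac72]$ and $f_0(x)=x^2+x-\frac34$. Let $\mathcal H$ be one of the following Banach spaces:

- $C^\nu[0,1]$, $\nu\in\{2,3\}$, with the norm $\max_{j\le\nu}\|h^{(j)}\|_\infty$;
- the bounded holomorphic functions on $|\zeta|<3$ which are real on the real axis, with the supremum norm.

In each case $\|h\|$ bounds $|h|$, $|h'|$ and $|h''|$ on $[0,1]$. If $\|f-f_0\|\le\frac12$, then $f$ is admissible and $f''>0$. Thus a range is determined by the values of $f'$ at the two endpoints.

We attach one $f$-node to each function value and two $f'$-nodes to each range. For a set $X$ of evaluations, let $V(X)\subseteq\mathcal H$ be the subspace defined by the conditions at its nodes, and put

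$$\varphi(X,x)=\sup\{|h(x)|:h\in V(X),\ \|h\|\le1\}.$$

This function is 1-Lipschitz in $x$. For the function $f$ constructed below, let $X_n$ be the set of the first $n$ evaluations, and write

$$u(X)=-\log\varphi(X,x^*),\qquad u_n=u(X_n),\qquad s(t)=-\log|t-x^*|.$$

Note that $u(X)\ge0$ and that $u$ is nondecreasing in $X$.

**LEMMA 4.1.** *There are a function $f$ with $\|f-f_0\|\le\frac12$ and numbers $\rho_n>0$ with the following properties.*

a) *$\log(1/\rho_n)=u_n+O(n^2)$ and $\rho_n\le e^{-n}\rho_{n-1}/100$.*

b) *All nodes of $X_n$ have distance at least $\rho_{n-1}/24$ from $x^*$, and $d_{n-1}\ge\rho_{n-1}/24$.*

c) *$\varphi(X_n,\cdot)\le2e^{-u_n}$ on a set $\Gamma_n$ of measure at least $\rho_{n-1}/2$ which lies within $2\rho_{n-1}$ of $x^*$.*

**PROOF.** We construct functions $f_n$ with zeros $z_n$, starting from $z_0=\frac12$. Put $\varphi_n=\varphi(X_n,z_n)$ and $\rho_n=e^{-(n+3)^2}\varphi_n$.

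The first $n-1$ answers for $f_{n-1}$ determine the current enclosure and the $n$th evaluation. Let $\Gamma_n$ consist of the points within $\rho_{n-1}/2$ of $z_{n-1}$ whose distance from the new nodes and from the midpoint of the enclosure is at least $\rho_{n-1}/12$. Its measure is at least $\rho_{n-1}/2$. Let $z_n$ maximize $\varphi(X_n,\cdot)$ on $\Gamma_n$.

The Lipschitz property gives $\varphi_n\le2\varphi_{n-1}$, and hence the second part of a). Consequently $|z_j-z_n|\le\rho_n$ for $j\ge n$, and these points keep distance at least $\rho_{n-1}/24$ from the points just avoided. In particular $z_n$ is not a node, so $\varphi_n>0$.

Choose $h\in V(X_{n-1})$ with $\|h\|\le1$ and $|h(z_n)|\ge\varphi_{n-1}/2$. Put

$$f_n=f_{n-1}-\frac{f_{n-1}(z_n)}{h(z_n)}\,h .$$

This preserves the first $n-1$ answers, and $\|f_n-f_{n-1}\|\le\frac72e^{-(n+2)^2}$. Thus all $f_n$ and their limit $f$ lie within $\frac12$ of $f_0$. The function $f$ produces the evaluations $X_n$, and its zero satisfies $|x^*-z_n|\le\rho_n$. Therefore $\varphi_n/2\le e^{-u_n}\le2\varphi_n$, and the assertions follow. □

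In this section $A\lesssim B$ means $A\le B+O(n^2)$. By the lemma,

$$s(t)\lesssim u_{n-1}\ \text{ for the nodes }t\text{ of }X_n,\qquad\log(1/d_n)\lesssim u_n.\tag{4.1}$$

**THEOREM 4.2.** *For every deterministic method there is an $f\in C^2$ with $d_n\ge\exp(-C(\frac{1+\sqrt5}2)^n)$ for all $n$, and there is an $f\in C^3$ with $d_n\ge\exp(-C\gamma^n)$ for all $n$. Here $C$ does not depend on $n$.*

**PROOF.** Take $\mathcal H=C^\nu[0,1]$. If the last $k\le\nu$ evaluations in $X_n$ are function values, then

$$u_n\lesssim u_{n-1}+\dots+u_{n-k}+(\nu-k)u_{n-k-1}.\tag{4.2}$$

Indeed, let $\delta=\rho_{n-k-1}/24$, and let $\psi$ be smooth with support in $(-1,1)$ and $\psi(0)=1$. Consider

$$h(x)=\delta^\nu\,\psi\Big(\frac{x-x^*}\delta\Big)\prod_t\frac{x-t}\delta,$$

where $t$ runs through those of the last $k$ nodes which lie within $\delta$ of $x^*$. Then $h\in V(X_n)$ and $\|h\|=O(1)$. Evaluating at $x^*$ and using (4.1) and the monotonicity of $u_n$ gives (4.2).

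If the last function value in $X_n$ is evaluation number $j$, then

$$u_n\lesssim\nu u_{j-1}.\tag{4.3}$$

To see this, let $\delta=\rho_{j-1}/24$. On each side of $x^*$, within distance $\delta$, there is an open interval of length $\delta'=\delta/(2n+1)$ without nodes. Let $h$ equal $(\delta')^\nu$ between these intervals and fall smoothly to zero across them. Then $h\in V(X_n)$ and $\|h\|=O(1)$. If $X_n$ contains no function value, a constant $h$ gives $u_n=0$.

For $\nu=2$, (4.2) and (4.3) give $u_n\lesssim u_{n-1}+u_{n-2}$ for all $n$. This proves the first assertion.

For $\nu=3$, consider the triple $(u_n,u_{n-1},u_{n-2})$ at the times $n$ of function values. If the next function value comes one, two, or at least three evaluations later, the next triple is bounded, up to $O(n^2)$, by the image of the present one under

$$A_1(x,y,z)=(x+y+z,\,x,\,y),\quad A_2(x,y,z)=(2x+3y,\,3y,\,x),\quad A_3(x,y,z)=(9y,\,3y,\,3y),$$

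respectively. Put

$$\mathbf w_1=(\sqrt3,1,2\sqrt3-3),\quad\mathbf w_2=\gamma^{-2}A_2\mathbf w_1,\quad\mathbf w_3=(1.72,0.93,0.54),\quad\mathbf w_4=(1.83,0.75,0.54).$$

With $\gamma=1.86281\ldots$, direct calculation gives the following componentwise upper bounds for $\gamma^{-k}A_k\mathbf w_i$.

| | $\mathbf w_1$ | $\mathbf w_2$ | $\mathbf w_3$ | $\mathbf w_4$ |
|---|---|---|---|---|
| $k=1$ | $\mathbf w_3$ | $\mathbf w_1$ | $\mathbf w_3$ | $\mathbf w_1$ |
| $k=2$ | $\mathbf w_2$ | $\mathbf w_4$ | $\mathbf w_2$ | $\mathbf w_3$ |
| $k=3$ | $\mathbf w_1$ | $\mathbf w_1$ | $\mathbf w_1$ | $\mathbf w_1$ |

Since $\sum n^2\gamma^{-n}<\infty$, we obtain $u_n=O(\gamma^n)$ at the times of function values. By (4.3) the same holds at all other times. Now use (4.1). □

## 5 The lower bound for analytic functions.

Cut-off functions are no longer available. Instead we build the perturbations with Lemma 3.3.

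**THEOREM 5.1.** *For every deterministic method there is a real analytic $f$ with*

$$\limsup_{n\to\infty}\big(\log^+(1/d_n)\big)^{1/n}\le\mu .$$

**PROOF.** Take the holomorphic space $\mathcal H$ and the function of Lemma 4.1, and translate $x^*$ to $0$. Put $T_n=n^4+u_0+\dots+u_n$. We show that, for every fixed $N$ and all large $n$,

$$u_{n+N}\le3(4N+5)\mu^{N+1}T_n.\tag{5.1}$$

This gives $T_{n+N}\le CN^2\mu^NT_n$ with an absolute constant $C$. Letting $N\to\infty$ yields $\limsup T_n^{1/n}\le\mu$, and the theorem follows from (4.1).

It suffices to prove (5.1) along a subsequence of any given sequence $n\to\infty$. We may therefore assume that all discrete choices below are independent of $n$ and that levels are defined as in Section 3. From now on $A\lesssim B$ means $A\le B+O(n^3)$.

**Step 1: Removal of the past.** Evaluations $n+1,\dots,n+N$ have at most $2N$ nodes. Choose $\theta=\rho_nn^{-3i}$, $0\le i\le2N$, such that none of them has modulus in $(\theta n^{-3},\theta]$. Let $\Omega=\prod(x-t)^2$, taken over the nodes of $X_{n+N}$ with $|t|>\theta$. These include all nodes of $X_n$. Then

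$$\|\Omega\|\le e^{O(n)},\qquad-\log|\Omega(0)|\lesssim(4N+4)T_n .$$

All functions constructed below are multiples of $\Omega$. The nodes with $|t|>\theta$ therefore impose no further conditions, and we assign them to no level.

We add two fictitious $f$-nodes: $F_0=\theta n^{-2}$ just before time $n+1$, and $\rho_{n+N}$ at time $n+N+1$. The first is coarser, and the second finer, than all remaining nodes. Moreover $\Omega(F_0\tau)/\Omega(0)\to1$ locally uniformly, so Lemma 3.3 applies.

A *weighting* of a set $X$ of evaluations gives each level a weight from Lemma 3.2. We call the level *plain*, *pure* or *special* according as a), b) or c) is used. Choice c) is allowed only if more than $q$ nodes of $X$ are finer than the level. The *cost* of the weighting is

$$-\log|\Omega(0)|+\sum_\ell w_\ell\,s(r_\ell).$$

Each weight is at least the number of nodes on its level. So Lemma 3.3 with $k=0$ and $p=1$ gives

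$$u(X)\lesssim\text{cost}.\tag{5.2}$$

If the nodes finer than some node $t$ are exactly $k$ $f'$-nodes, then also

$$u(X)\lesssim(\text{cost without the levels finer than }t)+k\,s(t).\tag{5.3}$$

For this, apply Lemma 3.3 with $p=1$ and a radius $r\prec t$ which is coarser than those $k$ nodes and satisfies $|t/r|\le n$.

**Step 2: Rounds.** Call an $f$-node a *record* if it is finer than all earlier $f$-nodes. Let $F_0,\dots,F_J$ be the records, the last being the second fictitious node. We use the same symbols for the corresponding evaluations.

Put $n_0=n+1$. For $j\ge1$, let $n_j$ be the first time at which a node on the level of $F_j$ or a finer one is used. *Round $j$* consists of the evaluations at times in $[n_j,n_{j+1})$ other than records. Put

$$Y_j=X_{n_j-1}\cup\{F_0,\dots,F_j\},\qquad Z_j=Y_j\cup(\text{round }j).$$

Then $Y_{j+1}=Z_j\cup\{F_{j+1}\}$. The node $F_j$ is finer than all other nodes of $Y_j$, and no $f$-node of round $j$ is finer than $F_j$. By (4.1),

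$$s(F_{j+1})\lesssim u_{n_{j+1}-1}\le u(Z_j).\tag{5.4}$$

We say that $Y_j$ has *type* $(a,U,S)$ if $s(F_j)\lesssim a$, $u(Y_j)\lesssim U$, and $Y_j$ has a weighting of cost $\lesssim S$ such that

$$2s(r)\lesssim a\ \text{ on plain levels other than that of }F_j,\qquad3s(r)\lesssim a\ \text{ on special levels}.\tag{5.5}$$

By (5.5), each additional $f'$-node coarser than $F_j$ raises the cost by $\lesssim a$. If it falls on a special level, that level is made plain.

Let $\mathbf v_1$ be as in Section 3, and put

$$\mathbf v_2=(0.96,\ 1.82,\ 1.95),\qquad\mathbf v_3=(0.82,\ 2,\ 2).$$

The set $Y_0$ has type $(4N+5)T_n\mathbf v_3$. We assign types successively by the following rule.

> If $Y_j$ has been assigned the type $M\mathbf v$ with $\mathbf v\in\{\mathbf v_1,\mathbf v_2,\mathbf v_3\}$, and round $j$ has $l$ evaluations, then $Y_{j+1}$ has a type $\mu^{l+1}M\mathbf v'$ with $\mathbf v'\in\{\mathbf v_1,\mathbf v_2,\mathbf v_3\}$.

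The numbers $l+1$ add up to $N+1$, and $X_{n+N}\subseteq Y_J$. Thus the rule implies (5.1), and it remains to prove it. Write $M\mathbf v=(a,U,S)$. Then $a\le M$, $a\le U\le2M$ and $S\le2M$.

**Step 3: General estimates.** Suppose that the round contains $i\ge1$ function values. Add them to $Y_j$ first, and make all levels plain. This at most doubles the old weights and leaves that of $F_j$ unchanged. The cost, including the new nodes, is therefore $\lesssim2S+(i-1)a\le2^{i+1}M$.

Since $2^i(1,2,2)\le\mu^i\mathbf v_2$, we may continue with the enlarged set in place of $Y_j$, with $\mu^iM$ in place of $M$, and with $\mathbf v=\mathbf v_2$. Now (5.5) holds on the level of $F_j$ as well.

The rest of the round consists of $m\ge0$ ranges. Call an $f'$-node

- *inner* if it is finer than $F_j$;
- *critical* if it lies on the level of $F_j$ and the round contains no function value;
- *outer* otherwise.

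Keep the level of $F_j$ plain and make the inner levels pure. By (5.3), for any set $X$ of additional ranges,

$$u(Y_j\cup X)\lesssim S+a\,\#\text{outer}+2a\,\#\text{critical}+a\,\#\text{inner}.\tag{5.6}$$

Similarly, $Y_{j+1}$ has a weighting with

$$\text{cost}\lesssim S+a\,\#\text{outer}+2a\,\#\text{critical}+\sum_{t\text{ inner}}s(t)+s(F_{j+1}).\tag{5.7}$$

For $m=0$, (5.2), (5.4) and (5.7) give the type $M(2,4,4)\le\mu M\mathbf v_2$, and we choose $\mathbf v'=\mathbf v_2$.

For $m\ge1$, the first entry of $\mu^{m+1}M\mathbf v'$ exceeds $3a$. So (5.5) holds for $Y_{j+1}$, even if the level of $F_j$ is made special. We only have to bound the triple

$$\big(s(F_{j+1}),\ u(Y_{j+1}),\ \text{cost}\big).\tag{5.8}$$

**Step 4: The first range.** Let $P$ be the first range of the round. Its nodes satisfy $s(t)\lesssim U$ by (4.1).

Suppose that $P$ has a critical node. Put $r=F_j$ and $s=s(r)$. Let $\pi$ be the monic polynomial whose zeros are the limits of $t/r$ over the inner and critical nodes of $P$. Let $b\in\{1,2\}$ be its degree, and put

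$$I_k=\int_0^1t^k\pi(t)\,dt,\qquad p_k(\tau)=\int_1^\tau t^k\pi(t)\,dt .$$

Let $\Sigma$ be the cost of $Y_j\cup P$ with only the levels coarser than $F_j$ counted. Then $\Sigma\lesssim S-s+(2-b)a$. For $k=0,1,2$, Lemma 3.3 gives $h_k\in V(Y_j\cup P)$ with $\|h_k\|\le e^{O(n)}$ and

$$h_k(r\tau)=e^{-\Sigma}r^{k+b+1}H_k(\tau),\qquad H_k\to p_k .$$

Since $p_k(0)=-I_k$, it follows that

$$u(Y_j\cup P)\lesssim S+(2+k)a\qquad\text{if }I_k\ne0.\tag{5.9}$$

We distinguish three cases.

*Case N: $P$ has no critical node, or $I_0\neq0$.* By (5.6) or (5.9), $u(Y_j\cup P)\lesssim S+2a$.

*Case R: $P$ has one critical node and $I_0=0$.* Then $\pi=\tau(\tau-\frac23)$ or $\pi=\tau-\frac12$. In both cases $I_1\ne0$, so $u(Y_j\cup P)\lesssim S+3a$. Once one more node finer than $F_j$ is present, the level of $F_j$ may be made special, with weight 2.

*Case G: $P$ has two critical nodes and $I_0=0$.* Once a node finer than $F_j$ is present, its level may be made special, with weight 4. We claim that

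$$u_i\lesssim U+S+a\qquad\text{whenever }X_i\subseteq Y_j\cup P.\tag{5.10}$$

Here $j\ge1$, because no other node lies on the level of $F_0$. Let $M'$ and $m'$ be the values of $M$ and $m$ in the preceding round, after the replacement in Step 3. Then $M=\mu^{m'+1}M'$. Both nodes of $P$ are inner with respect to that round, so (5.6) gives

$$u(Z_{j-1}\cup P)\lesssim(4m'+4)M'\le U.$$

The last inequality follows from $U=1.82\mu M'$ if $m'=0$, and from $U\ge1.74\mu^{m'+1}M'$ otherwise. Also $u(Y_j)\lesssim U$. Hence $u_i\lesssim U$ unless $X_i$ contains both $P$ and $F_j$.

If it contains both, then evaluation $i$ is one of these two, since every other member of $Y_j$ precedes one of them. Thus $u_{i-1}\lesssim U$. Moreover $X_{i-1}$ has a node on the level of $F_j$, so $\rho_{i-1}\prec r$ by Lemma 4.1.

Since $\pi(0)\ne0$, the derivative $h_0'$ has exact order $e^{-\Sigma}r^2$ on $|x|\le2\rho_{i-1}$. So at some point of $\Gamma_i$, $|h_0|$ is at least a constant times $e^{-\Sigma}r^2\rho_{i-1}$. Lemma 4.1 c) now gives $u_i\lesssim\Sigma+2s+u_{i-1}$, which proves (5.10).

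**Step 5: Rounds with one range.** In Case N, (5.2), (5.4) and (5.7) bound the triple (5.8) by

$$(S+2a,\ 2S+2a+4M,\ 2S+2a+4M)\le M(\lambda-1,\,2\lambda,\,2\lambda)\le\lambda M\mathbf v_3 .$$

In Cases R and G we need a better bound for $u(Y_{j+1})$ than (5.2). Let $k$ be the least index with $I_k\ne0$. Then $k=1$ in Case R, and $1\le k\le2$ in Case G because $\int_0^1\pi^2>0$. With $z=F_{j+1}$, put

$$h=h_0(z)h_k-h_k(z)h_0\in V(Y_{j+1}).$$

By (5.4),

$$|h_0(z)|+|h_k(z)|\le e^{O(n)}\big(e^{-u(Z_j)}+|z|\big)\le e^{O(n^3)}|z| .$$

Therefore $u(Y_{j+1})\lesssim-\log|h(0)/z|$. With $W=H_0H_k'-H_0'H_k$ we have

$$h(0)/z=-e^{-2\Sigma}r^{k+2b+1}\big(W(0)+O(z/r)\big),\qquad W\to\pi\cdot(\tau^kp_0-p_k).$$

The factor $\tau^kp_0-p_k$ has the value $I_k\ne0$ at $0$.

If $P$ has no inner node, then $\pi(0)\ne0$, and we obtain $u(Y_{j+1})\lesssim2S+(k+3)a$.

If $P$ has an inner node $y$, then $k=1$, $b=2$ and $W(y/r)=0$. The limit of $W$ has a simple zero at $0$, so $W(0)$ has exact order $y/r$. Since $z\prec y$, we obtain

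$$u(Y_{j+1})\lesssim2\Sigma+5s+s(y)\lesssim U+2S+3a .$$

Now make the level of $F_j$ special. Then $P$ raises the cost by $\lesssim a+U$ in Case R and by $\lesssim3a$ in Case G. Together with (5.4), (5.9) and (5.10), this bounds the triple (5.8) by $\mathsf R(a,U,S)$ from (3.1) in Case R, and by

$$\mathsf G(a,U,S)=(U+S+a,\ 2S+5a,\ U+2S+4a)$$

in Case G. We have $\mathsf R\mathbf v_1=\lambda\mathbf v_1=(4.948\ldots,8.644\ldots,9.644\ldots)$. This vector dominates

$$\mathsf R\mathbf v_2=(4.83,8.60,9.56),\quad\mathsf R\mathbf v_3=(4.46,8.46,9.28),\quad\mathsf G\mathbf v_3=(4.82,8.10,9.28).$$

The vector $\lambda\mathbf v_2=(4.750\ldots,9.006\ldots,9.650\ldots)$ dominates

$$\mathsf G\mathbf v_1=(4.695\ldots,8.897\ldots,9.644\ldots),\quad\mathsf G\mathbf v_2=(4.73,8.70,9.56).$$

As $\lambda=\mu^2$, the rule holds for $m=1$.

**Step 6: Rounds with several ranges.** We measure all bounds in units of $M$. By (4.1), Step 4 and (5.6), the nodes of the $k$th range satisfy $s(t)\lesssim E_k$, where

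$$E_1=2,\qquad E_2=5,\qquad E_k=4k-2\quad(k\ge3).$$

In Case N we may take $E_2=4$.

For $m=2$, (5.6) and (5.7) give the following bounds. The four summands of the cost belong to $Y_j$, the first range, the second range and $F_{j+1}$.

| Inner nodes of the second range | $s(F_{j+1})$ | cost |
|---|---|---|
| none | 10 | $2+4+4+10=20$ |
| one | 9 | $2+4+7+9=22$ |
| two, after Case N | 8 | $2+4+8+8=22$ |
| two, after Case R or G | 7 | $2+3+10+7=22$ |

In the last row the level of $F_j$ is made special, so that the first range contributes at most 3 both in (5.3) and to the cost. Since $\mu^3>11$, we have $(10,20,20)\le\mu^3\mathbf v_2$ and $(9,22,22)\le\mu^3\mathbf v_3$. With (5.2), this proves the rule for $m=2$.

For $m\ge3$ we have $s(F_{j+1})\lesssim4m+2$, and the cost is

$$\lesssim2+2\sum_{k=1}^mE_k+(4m+2)=4m(m+1)+2 .$$

The final summand 2 can be dropped. Indeed, if both nodes of the last range are inner, then $s(F_{j+1})\lesssim4m$. Otherwise one of them contributes 2 instead of $E_m\ge10$. Finally,

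$$\big(4m+2,\ 4m(m+1),\ 4m(m+1)\big)\le\mu^{m+1}\mathbf v_3 .$$

This holds for $m=3$ because $\mu^4>24$, and for larger $m$ because the left side grows by a factor at most $5/3$ at each step. The rule, and with it the theorem, is proved. □

**COROLLARY 5.2.** *For deterministic methods using function values and exact ranges of the derivative at unit cost, the supremum of the efficiency is $(1+\sqrt5)/2$ on $C^2$, $\gamma$ on $C^3$, and $\mu$ on the real analytic functions. The first two values are attained.*

**PROOF.** Theorems 4.2 and 5.1 show that these values cannot be exceeded. For $f\in C^2$, the secant variant in [2, Corollary 3.8 and Remark 3.3] eventually uses one function value per step, and its diameters have R-order at least $(1+\sqrt5)/2$. The other two cases follow from Theorems 3.1 and 3.4. □

**REMARK 5.1.** We have not shown that a single method attains $\mu$. Algorithm B needs long blocks to come close to it, and its purpose is to show that Theorem 5.1 is sharp. The behaviour of the algorithms under rounding has not been studied here.
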